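# Strongly increasing Lipschitz functions and their exact representation by increasing functions of two variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a monotone counterpart of Arnold's superposition theorem for functions on $\mathbb R^n$ whose difference quotients in each variable lie between $1$ and $K$, where $n,K\geqslant 2$. Every such function is, exactly and on the whole space, a superposition of at most $C_n(\log K)^{n-2}$ increasing functions of two variables, combined by a scheme that depends only on $n$ and $K$. The functions of two variables are lower semicontinuous, but not necessarily continuous. This answers a question of Hrubeš affirmatively for this class, and hence for all $C^1$ functions with positive partial derivatives on a compact box. We deduce that the plus-Minkowski gauge of a proper closed downward set with bounded trade-offs, and the distance to this set, are superpositions of the same kind. Such a set is therefore the projection of the solution set of finitely many inequalities in at most three variables each.

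**Key words:** Downward set; Hilbert's 13th problem; Increasing function; Monotone real circuit; Plus-Minkowski gauge; Superposition

## 1. Introduction

Many methods of global optimization start by decomposing the data into operations on one or two variables. In monotonic optimization [12] one would like each of these operations to be increasing, since otherwise the decomposition destroys the structure of the problem. It is therefore important to know which increasing functions admit such a decomposition.

A set $A\subseteq\mathbb R^n$ is *downward* if it contains, together with a point $x$, all points $y\leqslant x$. The main example is the solution set of a system

$$f_t(x)\leqslant 0\qquad(t\in T),\tag{1.1}$$

with increasing functions $f_t$. Martínez-Legaz, Rubinov and Singer [8] gave two descriptions of a closed downward set $A$. The first is the single inequality $\rho_A(x)\leqslant0$, where $\rho_A$ is the plus-Minkowski gauge, a function of all $n$ variables. The second, obtained by separation, uses only min-type functions, but in general infinitely many of them. We shall look for a description that is finite and uses only increasing functions of two variables.

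This is a monotone form of Hilbert's 13th problem. By the theorems of Arnold [1] and Kolmogorov [7], every continuous function on a cube is a superposition of continuous functions of two variables. However, their constructions use non-monotone functions even when the given function is increasing. Hrubeš [5] asked whether every increasing function of several variables is a superposition of increasing functions of two variables. In complexity theory such superpositions are called monotone real circuits [10].

Positive results are known on finite sets. Rosenbloom [11] constructed small circuits for Boolean slice functions. Hrubeš and Pudlák [6] showed that, in a circuit with $m$ Boolean inputs, increasing functions of $n$ variables can be replaced by those of two variables at the cost of a factor $O(m^{n-2})$. This corresponds to interpolation at $N=2^m$ points by $O((\log N)^{n-2})$ functions. Interpolation by monotone threshold networks is studied in [9]. These bounds grow with the number of points, so they give no exact representation on a continuum.

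We shall remove the dependence on the number of points for *strongly increasing Lipschitz* functions. Denote by $\mathcal L_n(K)$ the set of all $f:\mathbb R^n\to\mathbb R$ such that

$$\tau\leqslant f(x+\tau e^i)-f(x)\leqslant K\tau\qquad(x\in\mathbb R^n,\ \tau\geqslant0,\ i=1,\dots,n),\tag{1.2}$$

where $e^1,\dots,e^n$ are the unit vectors.

THEOREM 1. *Let $n\geqslant2$ and $K\geqslant2$. Every $f\in\mathcal L_n(K)$ coincides on $\mathbb R^n$ with a superposition of at most $C_n(\log K)^{n-2}$ increasing lower semicontinuous functions $\mathbb R^2\to\mathbb R$. The constant $C_n$ depends only on $n$, and the scheme of the superposition depends only on $n$ and $K$.*

No smoothness or convexity of $f$ is required. Both inequalities in (1.2) are used in the proof, and the theorem makes no assertion about arbitrary increasing functions on $\mathbb R^n$. It does contain the bound $O((\log N)^{n-2})$ for arbitrary increasing functions on finite grids (Remark 1). The functions of two variables cannot in general be taken of class $C^1$ (Remark 2). On a compact box they can be taken continuous if one allows an arbitrarily small error on a set of arbitrarily small measure (Corollary 3).

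The main difficulty is that points with almost equal values of $f$ may be far apart. We interleave the digits of $f$ with those of $x_j$ or $f-x_j$. This produces finitely many orders from which $f$ can be recovered, and in which a late digit of $f$ is consulted only for nearby points. Each such comparison is a separation problem for level sets in a small cube, and so a problem in $n-1$ variables. We then divide the local problems, at all places and all scales, into a bounded number of families. One superposition solves all the problems of a family.

The paper is organized as follows. Section 2 contains definitions and a lemma on merging superpositions. Lexicographic orders are studied in Section 3. In Section 4 we solve a single local problem, and in Section 5 we show how to solve many of them simultaneously. These tools give a representation on finite sets, with a scheme independent of the set, in Section 6. Theorem 1 is proved in Section 7. Applications to downward sets and further consequences are given in Section 8.

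## 2. Preliminaries

We shall use the following notation:

- $x\leqslant y$ means that $x_i\leqslant y_i$ for all $i$, and $x\ll y$ means that $x_i<y_i$ for all $i$;
- $\mathbf 1=(1,\dots,1)$, and $x^+$ is the vector with coordinates $\max(x_i,0)$;
- $\|x\|=\max_i|x_i|$, and all diameters, distances and balls refer to this norm;
- $\chi_E$ is the function equal to $1$ on $E$ and to $0$ elsewhere;
- $C_n$ denotes various constants depending only on $n$.

A function $f$ is *increasing* if $x\leqslant y$ implies $f(x)\leqslant f(y)$. Note that $|f(x)-f(y)|\leqslant nK\|x-y\|$ for $f\in\mathcal L_n(K)$.

DEFINITION 1. A *scheme* $S$ with $m$ inputs and of size $|S|=s\geqslant1$ is a list of pairs of integers $(a_\nu,b_\nu)$, $\nu=m+1,\dots,m+s$, with $1\leqslant a_\nu,b_\nu<\nu$. A function $h:\mathbb R^m\to\mathbb R$ is an *$S$-superposition* if there are increasing functions $G_\nu:\mathbb R^2\to\mathbb R$, called *gates*, such that $h=h_{m+s}$, where

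$$h_i(x)=x_i\quad(i\leqslant m),\qquad h_\nu=G_\nu(h_{a_\nu},h_{b_\nu})\quad(\nu>m).\tag{2.1}$$

When $\nu$ is fixed we write $a,b$ for $a_\nu,b_\nu$. Every $S$-superposition is increasing. A gate may ignore an argument, and increasing functions of one variable applied to the inputs or to the output can be absorbed into the gates. In particular, the class of $S$-superpositions is invariant under translations and positive dilations of the variables and of the values.

We say that $h$ is *obtained from $g_1,\dots,g_m$ by $s$ gates* on a set $X$ if $h=H(g_1,\dots,g_m)$ on $X$ for an $S$-superposition $H$ with $|S|\leqslant s$.

DEFINITION 2. For real functions on a set $X$ we write $h\preceq(g_1,g_2)$ if

$$g_1(p)\leqslant g_1(q),\quad g_2(p)\leqslant g_2(q)\quad\Longrightarrow\quad h(p)\leqslant h(q)\qquad(p,q\in X).$$

Equivalently, $h(p)<h(q)$ implies $g_1(p)<g_1(q)$ or $g_2(p)<g_2(q)$. We write $h\preceq g$ for $h\preceq(g,g)$.

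Clearly, if $h\preceq(g_1,g_2)$ and $g_i\preceq g_i'$ for $i=1,2$, then $h\preceq(g_1',g_2')$.

LEMMA 1. *Let $X$ be finite and let $h\preceq(g_1,g_2)$ on $X$.*

(a) *There is a gate $G$ such that $h=G(g_1,g_2)$ on $X$.*

(b) *For small $\varepsilon>0$ the function $\tilde h=h+\varepsilon(g_1+g_2)$ satisfies $h\preceq\tilde h\preceq(g_1,g_2)$. Moreover, $\tilde h(p)<\tilde h(q)$ whenever $g_1(p)<g_1(q)$ and $g_2(p)<g_2(q)$.*

Proof. (a) Let $G(s,t)$ be the largest of the numbers $\min_Xh$ and $h(p)$, where $g_1(p)\leqslant s$ and $g_2(p)\leqslant t$.

(b) A small perturbation preserves the finitely many strict inequalities between values of $h$. The other assertions follow from Definition 2. □

The next lemma allows one set of gates to do different work on different sets. We say that $B'\subseteq\mathbb R^m$ *does not split* a finite nonempty set $B''\subseteq\mathbb R^m$ if, for each $z\in B'$ and each $i$, the number $z_i$ is either smaller than all, or larger than all, the $i$-th coordinates of points of $B''$.

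LEMMA 2. *Let $B_1,\dots,B_N\subseteq\mathbb R^m$ be finite nonempty sets such that $B_\alpha$ does not split $B_\beta$ for $\alpha<\beta$. If $h^1,\dots,h^N$ are $S$-superpositions, then there is an $S$-superposition $h$ such that $h^\beta\preceq h$ on $B_\beta$ for every $\beta$.*

Proof. The union $B_1\cup\dots\cup B_{N-1}$ does not split $B_N$. By induction it suffices to consider two sets, $B'$ not splitting $B''$, and two superpositions, with intermediate functions $h'_\nu$ and $h''_\nu$. We construct functions $h_\nu$ on $B'\cup B''$ such that:

(i) $h'_\nu\preceq h_\nu$ on $B'$ and $h''_\nu\preceq h_\nu$ on $B''$;

(ii) no value of $h_\nu$ on $B'$ belongs to $[\min_{B''}h_\nu,\max_{B''}h_\nu]$;

(iii) $h_\nu\preceq(h_a,h_b)$ on $B'\cup B''$ if $\nu>m$.

For $\nu\leqslant m$ take the coordinates. Let $\nu>m$. By (i) for $a$ and $b$, we have $h'_\nu\preceq(h_a,h_b)$ on $B'$ and $h''_\nu\preceq(h_a,h_b)$ on $B''$. On $B'$ put $h_\nu=h'_\nu+\varepsilon(h_a+h_b)$, as in Lemma 1(b).

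Let $B^-$ be the set of points of $B'$ at which both $h_a$ and $h_b$ are below their values on $B''$. Let $B^+$ be the set of those at which both are above. By Lemma 1(b), every value of $h_\nu$ on $B^-$ is smaller than every value on $B^+$. Choose $t\notin h_\nu(B')$ above the former values and below the latter. On $B''$ put $h_\nu=t+\delta h''_\nu$, where $\delta>0$ is so small that $\delta|h''_\nu|$ is less than the distance from $t$ to $h_\nu(B')$.

Then (i) and (ii) hold, and (iii) holds on $B'$ and on $B''$ separately. Let $p\in B'$ and $q\in B''$. If $h_a(p)\leqslant h_a(q)$ and $h_b(p)\leqslant h_b(q)$, then $p\in B^-$ by (ii), so $h_\nu(p)<h_\nu(q)$. The opposite inequalities give $p\in B^+$ and $h_\nu(p)>h_\nu(q)$. This proves (iii). It remains to apply Lemma 1(a) for each $\nu$. □

## 3. Lexicographic orders: insertion and elimination of digits

In this section $X$ is a finite set and $M\geqslant2$ is a power of $2$.

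DEFINITION 3. A *word* is a finite or infinite sequence of real functions on $X$, called *letters*. The *deciding letter* for $p,q\in X$ is the first letter, if any, that takes different values at $p$ and $q$. A *lexicographic function* of the word is a function $F:X\to\mathbb R$ such that $F(p)<F(q)$ if and only if the deciding letter exists and is smaller at $p$.

Such a function exists and is unique up to a strictly increasing transformation, so its choice will not matter.

LEMMA 3. *Let $F$ be a lexicographic function of a word, and $F'$ a lexicographic function of a word obtained from it by inserting new letters. Suppose that $g(p)<g(q)$ whenever the deciding letter of the longer word is new and is smaller at $p$. Then $F'\preceq(F,g)$.*

Proof. Let $F'(p)<F'(q)$. If the deciding letter is old, then $F(p)<F(q)$. If it is new, then $g(p)<g(q)$. □

For a function $u$ and an integer $k\geqslant0$ put $[u]_k=\lfloor M^ku\rfloor$. We call $k$ the *level* of this letter. Note that

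$$[u]_k(p)<[u]_k(q)\quad\Longrightarrow\quad[u]_{k+1}(p)<[u]_{k+1}(q).\tag{3.1}$$

For a list $\mathbf u=(u_1,\dots,u_r)$, let $Z(\mathbf u)$ be a lexicographic function of the word

$$[u_1]_0,\dots,[u_r]_0,\ [u_1]_1,\dots,[u_r]_1,\ \dots$$

A *$\mathbf u$-cell of level $k$* is a maximal subset of $X$ on which all letters of level $k$ are constant. By (3.1), the letters of lower levels are constant on it too. We may take $Z(u_1)=u_1$. By Lemma 3, $Z(\mathbf u,v)\preceq(Z(\mathbf u),v)$, so for $r\geqslant2$ the function $Z(\mathbf u)$ is obtained from $u_1,\dots,u_r$ by $r-1$ gates.

Digits can also be removed by a gate.

LEMMA 4. *We have $Z(\mathbf u)\preceq(Z(\mathbf u,v),Z(\mathbf u,v'))$ in each of the following cases:*

(a) *$v+v'=u_1$;*

(b) *$v'=v+1/3$ and, for every $k$, the function $v$ varies by at most $M^{-k}/3$ on each $\mathbf u$-cell of level $k$.*

Proof. Suppose that $Z(\mathbf u)$ is smaller at $p$ than at $q$, while neither of the other two functions is. Then in each of the two longer words the deciding letter belongs to $v$, respectively $v'$, and is larger at $p$. These two letters have lower levels than the deciding letter for $Z(\mathbf u)$. Let $k$ be the larger of their levels. Then $p$ and $q$ lie in one $\mathbf u$-cell of level $k$, and by (3.1) there are integers $i,j$ with

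$$v(q)<iM^{-k}\leqslant v(p),\qquad v'(q)<jM^{-k}\leqslant v'(p).$$

In case (a), addition gives $[u_1]_k(q)<i+j\leqslant[u_1]_k(p)$, a contradiction.

In case (b), both $iM^{-k}$ and $jM^{-k}-1/3$ belong to $(v(q),v(p)]$. They differ by at least $M^{-k}/3$, because $3$ does not divide $M^k$. Hence $v(p)-v(q)>M^{-k}/3$, again a contradiction. □

DEFINITION 4. A *frame* of $u$ relative to functions $y_1,\dots,y_n$ is any of the $2^n$ lists $\mathbf v=(u,v_1,\dots,v_n)$ with $v_j\in\{y_j,\ u-y_j\}$.

COROLLARY 1. (a) *For every frame $\mathbf v$, each $y_j$ varies by less than $2M^{-k}$ on a $\mathbf v$-cell of level $k$.*

(b) *The function $u$ is obtained from the $2^n$ functions $Z(\mathbf v)$ by $2^n-1$ gates.*

(c) *The function $u$ is obtained by $4^n-1$ gates from the $4^n$ functions $Z(\mathbf v,w_1,\dots,w_n)$, where $w_j\in\{y_j/6,\ y_j/6+1/3\}$.*

*The schemes in* (b) *and* (c) *are complete binary trees.*

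Proof. On such a cell both $u$ and $v_j$ vary by less than $M^{-k}$, which gives (a). For (b), remove $v_n,\dots,v_1$ in turn by Lemma 4(a). For (c), first remove $w_n,\dots,w_1$ by Lemma 4(b), whose hypothesis follows from part (a). □

## 4. Separation by finitely many level sets

The boundary of a level set of $u\in\mathcal L_n(K)$ is the graph of a function of $n-1$ variables. We combine this fact with a binary search. This way of lowering the number of variables at a logarithmic cost follows the idea of [6].

PROPOSITION 1. *Let $n\geqslant3$, let $d\geqslant1$ be an integer, and suppose that every function in $\mathcal L_{n-1}(K^2)$ is an $S'$-superposition. Then there is a scheme $S$, depending only on $n,S',d$, with $|S|\leqslant d(|S'|+n+2)$ and the following property. If $u\in\mathcal L_n(K)$, the function $\phi:\mathbb R\to\mathbb R$ is increasing, and $\phi\circ u$ takes at most $2^d$ values on a finite set $Y$, then $\phi\circ u$ coincides on $Y$ with an $S$-superposition.*

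Proof. Fix $t\in\mathbb R$. For $x'\in\mathbb R^{n-1}$ let $\xi(x')$ be the unique solution of $u(x',\xi)=t$. By (1.2),

$$\xi(x')-K\tau\leqslant\xi(x'+\tau e^i)\leqslant\xi(x')-\tau/K\qquad(\tau\geqslant0),$$

so $\psi=-K\xi$ belongs to $\mathcal L_{n-1}(K^2)$. The inequality $u(x',x_n)\geqslant t$ is equivalent to $Kx_n+\psi(x')\geqslant0$. Hence $\chi_{\{u\geqslant t\}}$ is an $S_1$-superposition for a fixed scheme $S_1$ of size $|S'|+1$.

Number the values of $\phi\circ u$ on $Y$ in increasing order, starting from $0$. Let $r(p)$ be the number of the value at $p$, and put $c_j=\lfloor2^{j-d}r\rfloor$. Then $c_0=0$ and $c_d=r$. We show how to obtain $c_{j+1}$ from $c_j$ and the coordinates.

On each nonempty set $Y_\gamma=\{p\in Y:c_j(p)=\gamma\}$ we have $c_{j+1}=2\gamma+\chi_{\{u\geqslant t_\gamma\}}$ for some $t_\gamma$. Take $\Lambda>\operatorname{diam}Y$ and form $z(p)=p+\Lambda c_j(p)\mathbf 1$, using $n$ gates. The sets $z(Y_\gamma)$ do not split one another. Apply Lemma 2 to these sets and to the $S_1$-superpositions $x\mapsto\chi_{\{u\geqslant t_\gamma\}}(x-\Lambda\gamma\mathbf 1)$. We get an $S_1$-superposition $h$ with $c_{j+1}\preceq h\circ z$ on every $Y_\gamma$. Therefore $c_{j+1}\preceq(c_j,h\circ z)$ on $Y$.

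Each step uses $|S'|+n+2$ gates. Finally, $\phi\circ u$ is an increasing function of $c_d$ on $Y$, and this function can be absorbed into the last gate. □

## 5. Simultaneous superpositions on separated sets

From now on $n\geqslant3$, unless otherwise stated, and $P$ is the least prime greater than $n^2+2n$. Let $L$ be a positive multiple of $P$, and let $M\geqslant L+n$ be a power of $2$. Define a linear mapping $\ell:\mathbb R^n\to\mathbb R^n$ by

$$\ell_i(x)=Lx_i+x_1+\dots+x_n\qquad(i=1,\dots,n).\tag{5.1}$$

DEFINITION 5. A finite family of finite nonempty sets $Y_\alpha\subseteq\mathbb R^n$, with integer *levels* $k_\alpha\geqslant1$, is *separated* if

$$\operatorname{diam}Y_\alpha<M^{-k_\alpha}/P,\tag{5.2}$$

$$\operatorname{dist}(Y_\alpha,Y_\beta)\geqslant M^{-k_\beta}\qquad(k_\alpha=k_\beta,\ \alpha\neq\beta),\tag{5.3}$$

$$\operatorname{dist}(Y_\alpha,Y_\beta)\geqslant2M^{1-k_\beta}\qquad(k_\alpha<k_\beta).\tag{5.4}$$

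Neither the number of sets nor the number of levels enters the bound in the next result. Its first step is a familiar argument with shifted grids; compare [3, 7].

PROPOSITION 2. *For each scheme $S$ with $n$ inputs there is a scheme $S^*$, depending only on $n$ and $S$, with $|S^*|\leqslant|S|+C_n$ and the following property. Given a separated family $(Y_\alpha)$ and $S$-superpositions $h^\alpha$, there are $S^*$-superpositions $g_0,\dots,g_{P-1}$ such that, for each $\alpha$, some $\sigma$ satisfies*

$$h^\alpha\circ\ell\preceq g_\sigma\quad\text{on }Y_\alpha.$$

Proof. *Step 1: the choice of a shift.* Call $\sigma\in\{0,\dots,P-1\}$ *good* for $\alpha$ if the $n^2+2n$ functions

$$[x_j]_k,\qquad[\ell_i]_{k-1},\qquad[\ell_i-x_j]_{k-1},\qquad\text{where }k=k_\alpha,\tag{5.5}$$

are constant on $Y_\alpha+(\sigma/P)\mathbf 1$.

Each of these functions has the form $\lfloor\lambda\rfloor$, where $\lambda$ is linear with nonnegative coefficients. The number $\lambda(\mathbf 1)$ equals $M^k$, $M^{k-1}(L+n)$ or $M^{k-1}(L+n-1)$. Thus it is an integer not exceeding $M^k$ and not divisible by $P$. By (5.2), $\lambda(Y_\alpha)$ lies in an interval $J$ of length less than $1/P$. The numbers $\sigma\lambda(\mathbf 1)/P$ are distinct multiples of $1/P$ modulo $1$, so $J+\sigma\lambda(\mathbf 1)/P$ contains an integer for at most one $\sigma$. Since $n^2+2n<P$, each $\alpha$ has a good $\sigma$.

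Fix $\sigma$ and keep only the indices for which it is good. We shall construct one function $g_\sigma$ that serves all of them. After a translation, we may assume that the functions (5.5) are constant on $Y_\alpha$ itself. We work on the finite set $Y=\bigcup Y_\alpha$.

*Step 2: new coordinates.* Let $\mathbf v$ be one of the $n2^n$ frames of $\ell_1,\dots,\ell_n$ relative to $x_1,\dots,x_n$. Each $Y_\beta$ lies in a single $\mathbf v$-cell $E_\beta$ of level $k_\beta-1$. By Corollary 1(a) and (5.4),

$$E_\beta\cap Y_\alpha=\emptyset\qquad(k_\alpha<k_\beta).\tag{5.6}$$

In the word defining $Z(\mathbf v)$ insert, for every $\beta$, the letters

$$\chi_{E_\beta}\,[x_j]_{k_\beta}\qquad(j=1,\dots,n)\tag{5.7}$$

between the original letters of levels $k_\beta-1$ and $k_\beta$. Let $\zeta_{\mathbf v}$ be a lexicographic function of the resulting word.

If a letter (5.7) is deciding for two points, then they lie in the same cell of level $k_\beta-1$, and this cell is $E_\beta$. Hence the letter orders them as $x_j$ does. By Lemma 3, all the letters (5.7) with a given $j$ can be inserted by one gate. The entries of $\mathbf v$ are linear functions with nonnegative coefficients. Thus $\zeta_{\mathbf v}$ is obtained on $Y$ from the coordinates by a fixed scheme of size at most $C_n$.

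Every letter (5.7) is constant on every $Y_\alpha$. Indeed, if $k_\beta>k_\alpha$, it vanishes there by (5.6). If $k_\beta\leqslant k_\alpha$, both of its factors are constant there. Consequently, $\zeta_{\mathbf v}$ orders each $Y_\alpha$ exactly as $Z(\mathbf v)$ does.

Now let $\alpha\neq\beta$, $k_\alpha\leqslant k_\beta$ and $p\in Y_\alpha$. Consider all letters that precede the original letters of level $k_\beta$. They are constant on $Y_\beta$, and one of them takes a different value at $p$. If $p\notin E_\beta$, an original letter does so. If $p\in E_\beta$, then $k_\alpha=k_\beta$ by (5.6), and one of the letters (5.7) does so by (5.3). Therefore $\zeta_{\mathbf v}(p)$ is either below all, or above all, the values of $\zeta_{\mathbf v}$ on $Y_\beta$.

*Step 3: merging.* Let $\zeta:Y\to\mathbb R^{n2^n}$ have the coordinates $\zeta_{\mathbf v}$. By Step 2, the sets $\zeta(Y_\alpha)$, listed by increasing level, satisfy the hypothesis of Lemma 2.

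By Corollary 1(b), applied on $Y_\alpha$, each $\ell_i$ is obtained there from $\zeta$ by $2^n-1$ gates. Hence $h^\alpha\circ\ell=H^\alpha\circ\zeta$ on $Y_\alpha$, where the $H^\alpha$ are superpositions with a common scheme of size $|S|+n(2^n-1)$. Lemma 2 gives a superposition $H$ with this scheme such that $H^\alpha\preceq H$ on each $\zeta(Y_\alpha)$. We obtain $g_\sigma$ by substituting into $H$ the superpositions that coincide with the $\zeta_{\mathbf v}$ on $Y$. □

## 6. Representation on finite sets by a fixed scheme

PROPOSITION 3. *Let $K\geqslant2$ and $K_1=25PK$. Suppose that every function in $\mathcal L_{n-1}(4K_1^2)$ is an $S'$-superposition. Then there is a scheme $S$, depending only on $n,K,S'$, with $|S|\leqslant C_n|S'|\log K$, such that every $f\in\mathcal L_n(K)$ coincides on any given finite set $X\subseteq\mathbb R^n$ with an $S$-superposition.*

Proof. Let $L$ be the least multiple of $P$ with $L\geqslant2nK_1$, and let $M$ be the least power of $2$ with $M\geqslant4L$. Then

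$$M\geqslant L+n,\qquad 8nK_1\leqslant M\leqslant C_nK.\tag{6.1}$$

*Step 1: reduction to lexicographic functions.* Choose a point $x^0$ below all points of $X$. Replace $X$ by $\varepsilon(X-x^0)$ and $f(x)$ by $\varepsilon\big(f(x^0+x/\varepsilon)-f(x^0)\big)$. This preserves (1.2) and does not affect the assertion. So we may assume that $f(0)=0$ and that $X$ consists of nonnegative vectors as close to $0$ as we wish.

Put $F=25Pf$ and $y_j=24Px_j$. Then $F$ and $F-y_j$ belong to $\mathcal L_n(K_1)$. We may assume that $F$, $y_j$ and $F-y_j$ take values in $[0,1/M)$ on $X$. Their letters of levels $0$ and $1$ then vanish on $X$.

By Corollary 1(c), it suffices to represent each function $Z(\mathbf v,w_1,\dots,w_n)$, where $\mathbf v$ is a frame of $F$ relative to $y_1,\dots,y_n$ and $w_j$ is $4Px_j$ or $4Px_j+1/3$. Fix one such list. We start from $Z(w_1,\dots,w_n)$, which requires $n-1$ gates, and insert the letters of the entries of $\mathbf v$, one entry at a time. An entry $y_j$ requires one gate, by Lemma 3. It remains to deal with an entry $u\in\mathcal L_n(K_1)$.

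*Step 2: local problems.* A *cube of level $k$* will mean a maximal subset of $\mathbb R^n$ on which $[w_1]_k,\dots,[w_n]_k$ are constant. It is a half-open cube of side $r_k=M^{-k}/(4P)$. Put

$$\phi_k(t)=\lfloor M^{k+1}t\rfloor-\lfloor M^kt\rfloor,\qquad T_k=M^{-k-1}\mathbb Z\setminus M^{-k}\mathbb Z.$$

The function $\phi_k$ is an increasing right-continuous step function, with jumps exactly at the points of $T_k$. The sets $T_k$ are pairwise disjoint.

A *task* is a pair $\alpha=(k,Q)$, where $k\geqslant1$, $Q$ is a cube of level $k$, and $\phi_k\circ u$ is not constant on $X\cap Q$. There are finitely many tasks, since a sufficiently small cube contains at most one point of $X$.

In the word defining $Z(\mathbf v,w_1,\dots,w_n)$, replace each letter $[u]_{k+1}$, $k\geqslant1$, by the letters $c_\alpha=\chi_Q\cdot(\phi_k\circ u)$ of all tasks $\alpha=(k,Q)$ of level $k$. This does not change the order. Indeed, two points that agree in all preceding letters lie in one cube of level $k$ and have the same value of $[u]_k$. For such points the differences of $[u]_{k+1}$ and of $\phi_k\circ u$ are equal.

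We shall find at most $C_n$ superpositions such that, for each task $(k,Q)$, one of them, say $g$, satisfies

$$\phi_k\circ u\preceq g\quad\text{on }X\cap Q.\tag{6.2}$$

This will suffice. The letters $[w_j]_k$ precede $c_\alpha$ at every stage of the insertion, so $c_\alpha$ can be deciding only for two points of $Q$. By Lemma 3, the letters of all tasks assigned to the same $g$ can therefore be inserted by one gate.

*Step 3: moving the points to the level surfaces.* Choose $\eta>0$ smaller than $M^{-k}$ for all levels $k$ of tasks. Let $\alpha=(k,Q)$ be a task. For each pair $p,q\in X\cap Q$ with $\phi_k(u(p))<\phi_k(u(q))$, choose $t\in T_k$ with $u(p)<t\leqslant u(q)$.

We move $p$ and $q$ along diagonal lines, as in the description of nearest points in [8, Proposition 2]. Since $q\leqslant p+r_k\mathbf 1$ and $u$ is continuous and increasing, there are $\lambda,\mu\in[0,r_k]$ such that $p'=p+\lambda\mathbf 1$ and $q'=q-\mu\mathbf 1$ satisfy

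$$t-\eta<u(p')<t=u(q').\tag{6.3}$$

Let $Y_\alpha$ be the set of all points $p',q'$ obtained in this way. Each of them is within $r_k$ of a point of $Q$. Hence $\operatorname{diam}Y_\alpha\leqslant3r_k$, and (5.2) holds with $k_\alpha=k$.

If $g$ is increasing on $\mathbb R^n$ and $\phi_k\circ u\preceq g$ on $Y_\alpha$, then

$$g(p)\leqslant g(p')<g(q')\leqslant g(q)$$

for each of the above pairs, so (6.2) holds. Thus it is enough to work on the sets $Y_\alpha$.

*Step 4: solution of one task.* The mapping (5.1) is invertible, with

$$\ell^{-1}(\tau e^i)=\frac{\tau}{L}\Big(e^i-\frac1{L+n}\mathbf 1\Big).$$

For $\tau\geqslant0$, the increment of $u$ along this vector is at most $K_1\tau/L$ and at least

$$\frac\tau L\Big(1-\frac{nK_1}{L+n}\Big)\geqslant\frac{\tau}{2L}.$$

Hence $\tilde u=2L\,u\circ\ell^{-1}$ belongs to $\mathcal L_n(2K_1)$.

By (5.2) and (6.1), $u$ varies on $Y_\alpha$ by less than $M^{1-k}/8$. So $\phi_k\circ u$ takes at most $M^2/8+2\leqslant M^2$ values there. Apply Proposition 1 to $\tilde u$, the function $t\mapsto\phi_k(t/(2L))$ and the set $\ell(Y_\alpha)$, with $d=2\log_2M$. We obtain

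$$\phi_k\circ u=h^\alpha\circ\ell\quad\text{on }Y_\alpha,\tag{6.4}$$

where $h^\alpha$ is an $S_0$-superposition. The scheme $S_0$ depends only on $n,K,S'$, and $|S_0|\leqslant C_n|S'|\log K$.

*Step 5: division into separated families.* We use a greedy colouring, in the manner of [2]. Divide the tasks into three groups according to their levels modulo $3$, and list each group by increasing level. Say that a task $\alpha$ *conflicts* with a later task $\beta$ of its group if the pair violates (5.3) or (5.4).

Fix $\beta$, of level $k$, and a point $z\in Y_\beta$. Put $D=(24P+2)^n$. For any $k'$, at most $D$ cubes of level $k'$ meet the ball with centre $z$ and radius $3M^{-k'}$.

Let $\alpha=(k',Q)$ conflict with $\beta$. If $k'=k$, then $Q$ meets this ball, so there are at most $D$ such tasks.

Otherwise $k'\leqslant k-3$, and some $z'\in Y_\alpha$ satisfies $\|z'-z\|<3M^{1-k}$. Again $Q$ meets the ball with centre $z$ and radius $3M^{-k'}$. Moreover, by (6.3) there is $t\in T_{k'}$ with $|u(z')-t|<\eta$. Using (6.1), we get

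$$|u(z)-t|<3nK_1M^{1-k}+\eta\leqslant4nK_1M^{1-k}\leqslant\tfrac12M^{2-k}.$$

Since $k'+1\leqslant k-2$, the number $t$ is a multiple of $M^{2-k}$. It is therefore determined by $z$ and $k$. Since the sets $T_{k'}$ are disjoint, $k'$ is determined as well. Thus all conflicting tasks of lower level have one and the same level, and there are at most $D$ of them.

So each task conflicts with at most $2D$ earlier ones. Colouring the tasks in order, we divide each group into $2D+1$ classes without conflicts. In each of the $3(2D+1)$ classes the sets $Y_\alpha$ form a separated family.

*Step 6: conclusion.* Apply Proposition 2 to each class, with the functions $h^\alpha$ of (6.4). By Step 3, the resulting $3(2D+1)P$ superpositions provide (6.2) for all tasks. Each has the scheme $S_0^*$, of size at most $C_n|S'|\log K$.

We keep the gates that correspond to empty classes or unused shifts, letting the corresponding insertion gates ignore their second argument. Then the entire scheme is independent of $f$ and $X$. There are $4^n$ lists, each with $n+1$ entries to insert, and the required estimate follows. □

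## 7. Passage to the whole space

*Proof of Theorem 1.* We use induction on $n$. For $n=2$ the function $f$ is itself a continuous gate.

Let $n\geqslant3$. Since $\log(4K_1^2)\leqslant C_n\log K$, the induction hypothesis and Proposition 3 give a scheme $S$, of size $s\leqslant C_n(\log K)^{n-2}$, that represents every $f\in\mathcal L_n(K)$ on every finite set.

Enumerate $\mathbb Q^n=\{q^1,q^2,\dots\}$ and represent $f$ on $X_N=\{q^1,\dots,q^N\}$. Apply Lemma 1(b) to the gates in turn. We get functions $h^N_\nu$ on $X_N$, equal to the coordinates for $\nu\leqslant n$, such that $f\preceq h^N_{n+s}$ and

$$h^N_\nu\preceq(h^N_a,h^N_b)\quad(\nu>n),\qquad p\ll q\ \Longrightarrow\ h^N_\nu(p)<h^N_\nu(q).\tag{7.1}$$

By a diagonal argument, pass to a subsequence along which the sign of $h^N_\nu(p)-h^N_\nu(q)$ is eventually constant, for all $\nu$ and all $p,q\in\mathbb Q^n$.

For $n<\nu<n+s$, let $h_\nu(p)$ be the sum of the numbers $2^{-j}$ over those $j$ for which eventually $h^N_\nu(q^j)\leqslant h^N_\nu(p)$. Then $h_\nu(p)<h_\nu(q)$ if and only if eventually $h^N_\nu(p)<h^N_\nu(q)$. Put $h_i=x_i$ for $i\leqslant n$, and $h_{n+s}=\arctan f$. These functions satisfy (7.1) on $\mathbb Q^n$, and they are bounded for $\nu>n$.

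Define

$$G_\nu(t_1,t_2)=\sup\Big(\{\inf h_\nu\}\cup\{h_\nu(p):p\in\mathbb Q^n,\ h_a(p)<t_1,\ h_b(p)<t_2\}\Big).$$

These gates are finite, increasing and lower semicontinuous. Let $\bar h_\nu$ be the functions on $\mathbb R^n$ that they define by (2.1). We claim that

$$h_\nu(p)<\bar h_\nu(x)\leqslant h_\nu(q)\qquad(p,q\in\mathbb Q^n,\ p\ll x\leqslant q).\tag{7.2}$$

This is clear for $\nu\leqslant n$. Suppose that it holds for $a$ and $b$. Choose $p'\in\mathbb Q^n$ with $p\ll p'\ll x$. Then $p'$ occurs in the supremum defining $\bar h_\nu(x)$, so $\bar h_\nu(x)\geqslant h_\nu(p')>h_\nu(p)$. Any $p''$ occurring in this supremum satisfies $h_a(p'')<h_a(q)$ and $h_b(p'')<h_b(q)$, so $h_\nu(p'')\leqslant h_\nu(q)$. This proves (7.2). Since $f$ is continuous, it follows that $\bar h_{n+s}=\arctan f$ on $\mathbb R^n$.

It remains to recover $f$ using finite gates. Let $\theta(t)=\tan t$ for $|t|<\pi/2$, $\theta(t)=+\infty$ for $t\geqslant\pi/2$, and $\theta(t)=-\infty$ for $t\leqslant-\pi/2$. Put

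$$U(x)=|f(0)|+K\sum_i\max(x_i,0),\qquad W(x)=-|f(0)|+K\sum_i\min(x_i,0).$$

Each of these two functions requires $n-1$ continuous gates, and $W\leqslant f\leqslant U$. Hence

$$f=\max\big(0,\min(\theta(\bar h_{n+s}),U)\big)+\min\big(0,\max(\theta(\bar h_{n+s}),W)\big).$$

This formula uses three more gates, all finite and continuous. The total size is $s+2n+1$. □

## 8. The distance to a downward set and other applications

Let $n\geqslant2$, and let $A\subseteq\mathbb R^n$ be a closed downward set which is *proper*, that is, $\emptyset\neq A\neq\mathbb R^n$. Its plus-Minkowski gauge

$$\rho_A(x)=\min\{\lambda\in\mathbb R:x-\lambda\mathbf 1\in A\}$$

is finite and increasing. It satisfies $\rho_A(x+\tau\mathbf 1)=\rho_A(x)+\tau$, and $A=\{x:\rho_A(x)\leqslant0\}$. By [8, Theorem 1], the distance to $A$ in the max-norm is $d_A=\max(\rho_A,0)$.

DEFINITION 6. The set $A$ has *trade-offs bounded by $K$* if $x+\tau e^i-K\tau e^j\in A$ whenever $x\in A$, $i\neq j$ and $\tau\geqslant0$.

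A bound of this kind underlies Geoffrion's notion of proper efficiency [4]. The solution set of (1.1) has trade-offs bounded by $K$ whenever all $f_t$ belong to $\mathcal L_n(K)$, whatever the index set $T$.

THEOREM 2. *For $n,K\geqslant2$ there is a scheme $S$ of size $s\leqslant C_n(\log K)^{n-2}$ such that the following statements hold for every proper closed downward set $A\subseteq\mathbb R^n$ with trade-offs bounded by $K$.*

(a) *Both $\rho_A$ and $d_A$ are $S$-superpositions with lower semicontinuous gates.*

(b) *If $G_\nu$ are the gates for $\rho_A$, then $(x_1,\dots,x_n)\in A$ if and only if there are real numbers $x_{n+1},\dots,x_{n+s}$ with*

$$G_\nu(x_{a_\nu},x_{b_\nu})\leqslant x_\nu\quad(n<\nu\leqslant n+s),\qquad x_{n+s}\leqslant0.\tag{8.1}$$

Proof. (a) By Definition 6, adding $\tau e^i-K\tau e^j$ does not increase $\rho_A$. Starting from $x+nK\tau e^j$ and adding these vectors for all $i\neq j$, we reach a point above $x+\tau\mathbf 1$. Hence

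$$\rho_A(x+nK\tau e^j)\geqslant\rho_A(x)+\tau.$$

Also, $\rho_A(x+\tau e^j)\leqslant\rho_A(x+\tau\mathbf 1)=\rho_A(x)+\tau$. Thus $nK\rho_A\in\mathcal L_n(nK)$, and Theorem 1 applies. Division by $nK$ and passage to the positive part can be absorbed into the last gate.

(b) If $x\in A$, take $x_\nu=h_\nu(x)$, with $h_\nu$ as in (2.1). Conversely, since the gates are increasing, (8.1) implies by induction that $h_\nu(x)\leqslant x_\nu$ for all $\nu$. Hence $\rho_A(x)\leqslant0$. □

COROLLARY 2. (a) *Every $C^1$ function with positive partial derivatives on a compact box $B\subseteq\mathbb R^n$ coincides on $B$ with a finite superposition of increasing functions of two variables.*

(b) *There is a scheme $S$, depending only on $n$, such that every Lipschitz function on $\mathbb R^n$ is the difference of an $S$-superposition and an increasing linear function.*

Proof. (a) After multiplication by a positive constant, the partial derivatives of the given function $f$ lie in an interval $[1,K]$. Let $\pi$ be the coordinatewise projection onto $B$. Then $f(\pi(x))+\sum_i(x_i-\pi_i(x))$ extends $f$ and belongs to $\mathcal L_n(K)$.

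(b) If $g$ has Lipschitz constant $\Lambda>0$, then $g/\Lambda+2\sum_ix_i\in\mathcal L_n(3)$. □

Continuous gates give arbitrary accuracy with no increase of the scheme.

COROLLARY 3. *Let $S$ be the scheme of Theorem 1, $f\in\mathcal L_n(K)$, $B$ a compact box, and $\varepsilon>0$. There is an $S$-superposition $h$ with continuous gates such that $|h-f|\leqslant\varepsilon$ on $B$, and $h=f$ on $B$ outside a set of Lebesgue measure less than $\varepsilon$.*

Proof. Let $h_\nu$ be the intermediate functions of the representation of $f$. They are Borel functions, since the gates are lower semicontinuous. By Lusin's theorem, they have continuous restrictions to a compact set $E\subseteq B$ whose complement in $B$ has measure less than $\varepsilon$. Add to $E$ a finite grid in $B$, containing the vertices of $B$, with mesh at most $\varepsilon/(nK)$. The restrictions remain continuous.

Fix $\nu$ and put $R=(h_a,h_b)(E)$. A continuous surjection between compact metric spaces is a quotient map, so $G_\nu$ is continuous on $R$. By compactness and monotonicity,

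$$\max\{G_\nu(z)-G_\nu(z'):z,z'\in R,\ \|(z-z')^+\|\leqslant r\}\to0\qquad(r\to0).$$

Let $\omega$ be a continuous increasing majorant of this bounded function of $r$, with $\omega(0)=0$. Then

$$\tilde G_\nu(y)=\max_{z\in R}\big(G_\nu(z)-\omega(\|(z-y)^+\|)\big)$$

is a continuous gate that agrees with $G_\nu$ on $R$.

The superposition $h$ with these gates equals $f$ on $E$. Each $x\in B$ lies between grid points $p\leqslant q$ with $f(q)-f(p)\leqslant\varepsilon$. Both $h(x)$ and $f(x)$ belong to $[f(p),f(q)]$, so $|h(x)-f(x)|\leqslant\varepsilon$. □

REMARK 1. Let $g$ be any increasing function on the grid $\{0,\dots,N-1\}^n$, where $N\geqslant2$. Let $r(p)\in\{0,\dots,N^n-1\}$ be the rank of the value $g(p)$. The function

$$f(x)=nN\max_p\big(r(p)-N^n\|(p-x)^+\|\big)+\sum_ix_i$$

belongs to $\mathcal L_n(nN^{n+1}+1)$. On the grid the maximum equals $r(x)$, so $g\preceq f$ there. Thus Theorem 1 represents $g$ by $C_n(\log N)^{n-2}$ gates, which is the order of the bound in [6].

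REMARK 2. By Vitushkin's theorem [13], for $n\geqslant3$ some $C^1$ function on $[0,1]^n$ is not a finite superposition of $C^1$ functions of two variables. Adding a large multiple of $\sum_ix_i$ preserves this property and makes all partial derivatives positive. Hence the gates in Theorem 1 cannot always be of class $C^1$. We have not determined whether exact representation is always possible with continuous gates, or with addition and increasing functions of one variable alone.
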